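# ASYMPTOTIC OPTIMALITY OF LEAST SQUARES MODEL AVERAGING WITH FEWER THAN FOUR MOMENTS

Claude

*Autonomous unpublished manuscript*

We study asymptotic optimality of least squares model averaging over the whole weight simplex when the errors are independent but may have no fourth moment. Let $M_n$ be the number of possibly non-nested models, $\bar k$ the largest model size, and $\xi_n$ the minimum averaging risk. For errors with a known common variance and bounded $p$th moments, $2<p\le4$, Mallows model averaging is asymptotically optimal if $M_n(1+\bar k/\xi_n)^{1-p/4}=o(\xi_n^{p/2-1})$. A modified criterion needs only $M_n=o(\xi_n^{p/2-1})$. Worst-case examples show that these exponents cannot be improved, in the first case for the Mallows criterion and in the second for any estimator. If some nearly optimal weight vector has vanishing leverages, two moments suffice. We give a convex criterion that is then asymptotically optimal under $M_n=o(\xi_n)$, for unknown, bounded, heteroskedastic variances and uniformly integrable squared standardized errors.

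## 1. INTRODUCTION

A rule for weighting least squares estimators is asymptotically optimal if the ratio of its prediction loss to that of the best weighted average tends to one. Hansen (2007) studied this property for Mallows model averaging (MMA) with nested models and discrete weights. Wan, Zhang, and Zou (2010) allowed non-nested models and continuous weights. Zhang (2021) showed that two simple assumptions suffice: the errors have bounded fourth moments, and $M_n^2/\xi_n\to0$, where $M_n$ is the number of models and $\xi_n$ is the minimum averaging risk. He also treated the jackknife model averaging (JMA) of Hansen and Racine (2012) under heteroskedasticity.

Later work falls into two groups. The first keeps the fourth moment. Peng (2025) derived finite-sample bounds that give optimality in risk under Zhang's condition or under a restriction on the risks of the individual models. The second group assumes Gaussian or sub-Gaussian errors; see Bellec (2018) and Peng, Li, and Yang (2025). The strongest general result in this group is that of Peng (2026). For i.i.d. sub-Gaussian errors, he showed that the loss of MMA exceeds the smallest averaging loss by $O_p(M_n)$, and he obtained minimax rates for the convex aggregation of affine estimators.

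None of these results covers errors with an infinite fourth moment, such as $t$ errors with three or four degrees of freedom. Fewer moments are known to suffice for aggregating nonrandom functions (Juditsky and Nemirovski, 2000) and for model selection up to a constant factor (Baraud, 2000). Those results do not yield asymptotic optimality when the candidates and the weights are estimated from the same sample.

This article establishes three results for independent errors.

1. With a known common variance and $p\in(2,4]$ bounded moments, we give a condition for the optimality of MMA. The resulting theorem contains Theorem 1 of Zhang (2021). For $p<4$ the condition must involve the model sizes, because MMA can fail with two models even though $\xi_n\to\infty$.
2. In the same setting, a modified criterion is optimal whenever $M_n=o(\xi_n^{p/2-1})$. No estimator can improve this order over all candidate sets.
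3. Suppose that some nearly optimal weight vector has vanishing leverages. Then a convex criterion is optimal whenever $M_n=o(\xi_n)$, provided that the variances are bounded and the squared standardized errors are uniformly integrable. The variances may be unequal and unknown. The order $M_n$ cannot be improved even for Gaussian errors.

Section 2 introduces the models. Section 3 treats homoscedastic errors and Section 4 treats heteroskedastic errors, each with a discussion of the assumptions. Section 5 concludes, and the Appendix contains the proofs.

## 2. MODELS AND MODEL AVERAGING

We observe
$$y_i=\mu_i+e_i,\qquad i=1,\dots,n,\tag{1}$$
where the $e_i$ are independent with mean zero and variances $\sigma_i^2\in(0,\infty)$. The means, regressors, and error distributions may depend on $n$. The means and regressors are nonrandom; random regressors are handled by conditioning on them. Limits are taken as $n\to\infty$.

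Model $m\in\{1,\dots,M_n\}$ has a regression matrix of rank $k_m\ge1$, and $P_{(m)}$ is the orthogonal projection on its column space. Let $\bar k=\max_mk_m$, and let $h_{m,ii}$ be the $i$th diagonal element of $P_{(m)}$. For
$$w\in\mathcal W=\Big\{w\in[0,1]^{M_n}:\sum_mw_m=1\Big\},$$
put $P(w)=\sum_mw_mP_{(m)}$ and $\widehat\mu(w)=P(w)y$. The loss, the risk, and the minimum risk are
$$L_n(w)=\|\widehat\mu(w)-\mu\|^2,\qquad R_n(w)=\mathbb EL_n(w),\qquad \xi_n=\min_{w\in\mathcal W}R_n(w).$$
A data-driven weight vector $\widehat w$ is asymptotically optimal if
$$\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}\to1\quad\text{in probability}.\tag{2}$$
When a criterion has several minimizers, any measurable choice may be used.

Let $h_i(w)$ and $q_i(w)$ be the $i$th diagonal elements of $P(w)$ and $P^2(w)$, and let $\bar h(w)=\max_ih_i(w)$. We call $h_i(w)$ the leverage of observation $i$. Since $P(w)$ is symmetric with eigenvalues in $[0,1]$, we have $h_i^2\le q_i\le h_i\le1$. Define
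$$r_i(w)=y_i-\widehat\mu_i(w),\qquad d_i(w)=\widehat\mu_i(w)-\mu_i,\qquad u_i(w)=d_i(w)-h_i(w)e_i.$$
The variable $u_i(w)$ does not involve $e_i$. Suppressing $w$ and using $r_i=e_i-d_i$, we have
$$r_i^2=(1-2h_i)e_i^2+d_i^2-2e_iu_i.\tag{3}$$
If $h_i<1/2$, we may divide by $1-2h_i$. Since $d_i^2-4h_ie_iu_i=(u_i-h_ie_i)^2$, this gives
$$\frac{r_i^2}{1-2h_i}=e_i^2+d_i^2-2(1+2h_i)e_iu_i+\frac{2h_i(u_i-h_ie_i)^2}{1-2h_i}.\tag{4}$$

The Mallows criterion compensates for the term $-2h_ie_i^2$ in (3) only in expectation, which makes it sensitive to heavy tails. In (4) that term has disappeared, and the final remainder is nonnegative. Both of our new criteria use this fact. The denominator is an observation-specific version of the one in the bandwidth selector of Rice (1984), which uses the average leverage.

## 3. HOMOSCEDASTIC ERROR AND MALLOWS-TYPE CRITERIA

In this section, $\sigma_i^2=\sigma^2$ is a known positive constant, as in Zhang (2021). The vector $\widehat w_{\rm MMA}$ minimizes
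$$\mathcal C_n(w)=\sum_{i=1}^n\{r_i^2(w)+2\sigma^2h_i(w)\}$$
over $\mathcal W$.

**Assumption 1.** There are constants $p\in(2,4]$ and $\upsilon<\infty$ such that $\mathbb E|e_i|^p\le\upsilon$ for all $i$ and $n$.

**Assumption 2.** $\xi_n^{1-p/2}\sum_{m=1}^{M_n}(1+k_m/\xi_n)^{1-p/4}\to0$.

**THEOREM 1.** *Under Assumptions 1 and 2, $\widehat w_{\rm MMA}$ satisfies (2).*

The proof is in Appendix A.2.

To remove the model sizes from Assumption 2, we apply (4) to some of the observations. Let $a_i=\sum_mh_{m,ii}/k_m$, and relabel the observations so that $a_1\ge\dots\ge a_n$. This ordering depends only on the regressors. For $j\in\{0,\dots,n\}$, define
$$\mathcal C_n(w,j)=\sum_{i\le j}\{r_i^2(w)+2\sigma^2h_i(w)\}+\sum_{i>j}\frac{r_i^2(w)}{1-2h_i(w)}+\pi(j/M_n),\tag{5}$$
where $\pi(x)=\sigma^2M_n^{1/2}x^{(6-p)/4}$. Minimize (5) over all pairs $(w,j)$ such that $w\in\mathcal W$ and $h_i(w)\le1/4$ for every $i>j$. For each $j$ this is a convex problem, and $j=n$ is always feasible. We call the method hybrid model averaging (HMA) and denote its weight vector by $\widehat w_{\rm HMA}$.

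**Assumption 3.** $M_n\xi_n^{1-p/2}\to0$.

**THEOREM 2.** *Under Assumptions 1 and 3, $\widehat w_{\rm HMA}$ satisfies (2). If, in addition, $M_n\xi_n^{1-p/2}\log\xi_n\to0$, the conclusion also holds for the penalty $\pi(x)=\sigma^2x/\log(3+x)$, which does not depend on $p$.*

The proof is in Appendix A.3.

### 3.1. Discussions of Assumptions 1–3

For $p=4$, Assumptions 2 and 3 both reduce to $M_n/\xi_n\to0$, so Theorem 1 implies Theorem 1 of Zhang (2021). For $p=3$, Assumption 3 is exactly Zhang's condition $M_n^2/\xi_n\to0$. Under that condition, three moments therefore suffice for HMA. They also suffice for MMA if $\bar k=O(\xi_n)$.

The next theorem shows that the exponents in Assumptions 2 and 3 are sharp in the worst case.

**THEOREM 3.** *Fix $p\in(2,4]$ and $c>0$. Let $x_n\to\infty$, $\bar k\ge x_n$, and $M_n\ge2$ be integer sequences such that $M_n\bar k\le n$ and*
$$M_n(\bar k/x_n)^{1-p/4}\ge c\,x_n^{p/2-1}.\tag{6}$$
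*For every large $n$, there are $M_n$ models with largest size $\bar k$, and i.i.d. errors with mean zero, variance one, and $\mathbb E|e_i|^p\le1+625/c$, for which the following statements hold.*

*(a) For some $\mu$ with $x_n\le\xi_n\le2x_n$,*
$$\Pr\Big\{L_n(\widehat w_{\rm MMA})\ge2\inf_{w\in\mathcal W}L_n(w)\Big\}\ge1/11.$$

*(b) Suppose that $\bar k=x_n$. For every estimator $\widetilde\mu$, even one that uses the error distribution, there is a $\mu$ with $x_n\le\xi_n\le2x_n$ such that*
$$\Pr\Big\{\|\widetilde\mu-\mu\|^2\ge2\inf_{w\in\mathcal W}L_n(w)\Big\}\ge1/22.$$

The proof is in Appendix A.4. The error distribution used there depends on $n$.

For example, let $p<4$, $M_n=2$, $\bar k=\lfloor n/2\rfloor$, and $x_n=\lfloor n^{4/p-1}\rfloor$. By part (a), MMA can fail although $M_n^2/\xi_n\to0$. By Theorem 2, HMA is optimal in the same example.

Table 1 compares the conditions that are stated in terms of $M_n$ and $\xi_n$ for non-nested models. Its last two rows concern Section 4. Results that use nesting, a bounded mean, or bounds on the individual risks can allow more models under stronger moment assumptions (Wan et al., 2010; Peng et al., 2025; Peng, 2025, 2026). Our theorems do not contain those results.

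**TABLE 1.** Sufficient conditions for non-nested models

| Source and rule | Tails | Variances | Size conditions | Leverages |
|---|---|---|---|---|
| Zhang (2021), MMA | 4 moments | Known, equal | $M_n^2=o(\xi_n)$ | Unrestricted |
| Peng (2026), MMA | i.i.d. sub-Gaussian | Known, equal | $M_n=o(\xi_n)$ | Unrestricted |
| Theorem 1, MMA | $p$ moments | Known, equal | Assumption 2 | Unrestricted |
| Theorem 2, HMA | $p$ moments | Known, equal | $M_n=o(\xi_n^{p/2-1})$ | Unrestricted |
| Zhang (2021), JMA | 4 moments | Unknown, bounded above and below | $M_n^2+\bar h\bar k=o(\xi_n)$ | $\bar h\to0$ |
| Theorem 4, RMA | 2 moments, uniformly integrable | Unknown, bounded above | $M_n=o(\xi_n)$ | Vanishing at one nearly optimal $w$ |

*Note:* Here $\bar h=\max_{m,i}h_{m,ii}$. The entry for Peng (2026) is the condition under which his excess loss bound is $o_p(\xi_n)$.

## 4. HETEROSKEDASTIC ERROR AND A RICE-TYPE CRITERION

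The variances are now unknown and may differ. Let $\mathcal W_0=\{w\in\mathcal W:\bar h(w)\le1/4\}$. For $w\in\mathcal W_0$ and $t\ge1$, define
$$\mathcal T_n(w,t)=\sum_{i=1}^n\frac{r_i^2(w)}{1-2h_i(w)-q_i(w)/t}.\tag{7}$$
The term $q_i(w)/t$ acts as a small penalty on the variance of the fit. Rice-type model averaging (RMA) chooses
$$(\widehat w_{\rm RMA},\widehat t\,)\in\mathop{\rm argmin}_{w\in\mathcal W_0,\ t\ge1}\{\mathcal T_n(w,t)+M_nt^2\}.\tag{8}$$
If $\mathcal W_0$ is empty, the weights are arbitrary. Assumption 7 below excludes this case for large $n$.

Problem (8) is jointly convex. Indeed, $q_i(w)$ is the squared norm of a linear function of $w$, so each denominator in (7) is concave in $(w,t)$. Each denominator is also at least $1/4$. Finally, $r^2/D$ is convex in $(r,D)$ and nonincreasing in $D>0$.

**Assumption 4.** There is a constant $\bar\sigma^2<\infty$ such that $\sigma_i^2\le\bar\sigma^2$ for all $i$ and $n$.

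**Assumption 5.** $\sup_{n,i}\sigma_i^{-2}\,\mathbb E\{e_i^21(|e_i|>K\sigma_i)\}\to0$ as $K\to\infty$.

**Assumption 6.** $M_n/\xi_n\to0$.

**Assumption 7.** There are nonrandom $w_n^\circ\in\mathcal W$ such that $R_n(w_n^\circ)/\xi_n\to1$ and $\bar h(w_n^\circ)\to0$.

**THEOREM 4.** *(a) Suppose that Assumption 4 holds and $\mathcal W_0$ is nonempty. For every $n$ and every nonrandom $t\ge3$, a minimizer $\widehat w_t$ of $\mathcal T_n(\cdot,t)$ over $\mathcal W_0$ satisfies*
$$\mathbb EL_n(\widehat w_t)\le\Big(1+\frac5t\Big)\min_{w\in\mathcal W_0}\frac{R_n(w)}{1-3\bar h(w)}+400\,t\,\bar\sigma^2M_n.\tag{9}$$

*(b) Under Assumptions 4–7, $\widehat w_{\rm RMA}$ satisfies (2), and $L_n(\widehat w_{\rm RMA})/\xi_n\to1$ in probability.*

The proof is in Appendix A.5. The infimum in (2) is still taken over all of $\mathcal W$.

### 4.1. Discussions of Assumptions 4–7

Assumption 5 holds whenever the $e_i/\sigma_i$ have one fixed distribution. No moment above the second is then needed, and the variances need not be bounded away from zero.

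The assumptions used for JMA in Zhang (2021) imply Assumptions 4–7. Theorem 4 thus reaches the same conclusion under weaker assumptions, with a different criterion. We make no claim about JMA itself.

Assumption 7 concerns a single weight vector, so the candidate set may contain models with leverages equal to one. Suppose that, for positive constants $c_h$ and $\underline\sigma^2$,
$$h_{m,ii}\le c_hk_m/n\quad\text{and}\quad\sigma_i^2\ge\underline\sigma^2\quad\text{for all }m\text{ and }i.\tag{10}$$
The first of these is the balance condition of Li (1987). Then
$$\bar h(w)\le c_h\frac{\operatorname{tr}P(w)}n\le c_h\Big\{\frac{\operatorname{tr}P^2(w)}n\Big\}^{1/2}\le c_h\Big\{\frac{R_n(w)}{n\underline\sigma^2}\Big\}^{1/2}.$$
Hence Assumption 7 holds if either $\bar k=o(n)$ or $\xi_n=o(n)$. In the second case the model sizes are unrestricted. Under the same balance condition, Zhang (2021) used $\bar k=o\{(n\xi_n)^{1/2}\}$.

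Zhang (2021) noted that his condition can exclude the best model from a nested sequence. Geometric grouping, as in Cavalier and Tsybakov (2001) and, under four moments, Peng (2025), avoids this difficulty. Theorem 4 makes it available under two moments. Assume (10) and Assumptions 4 and 5. Let $\xi_n^{\rm all}$ be the minimum averaging risk for nested models of sizes $1,\dots,\bar k$, and put $\Omega=\operatorname{diag}(\sigma_i^2)$. Then
$$R_n(w)=\sum_{m,s}w_mw_s\big\{\|\mu-P_{(m\vee s)}\mu\|^2+\operatorname{tr}(P_{(m\wedge s)}\Omega)\big\}.$$
Retain only the sizes $\min\{\bar k,\lfloor(1+\epsilon)^l\rfloor\}$, $l\ge0$, where $\epsilon=1/\log n$. There are $O(\log^2n)$ of them. Rounding a size up to a retained size does not increase its bias term, and it multiplies its variance term by at most $1+\epsilon\bar\sigma^2/\underline\sigma^2$. Therefore RMA on the retained models has loss $\{1+o_p(1)\}\xi_n^{\rm all}$ whenever $\xi_n^{\rm all}/\log^2n\to\infty$ and $\xi_n^{\rm all}=o(n)$.

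Theorem 3(b) with $p<4$ shows that Assumption 7 cannot simply be dropped. The following result shows that Assumption 6 cannot be weakened to $M_n=O(\xi_n)$.

**THEOREM 5.** *Let $M_n=2J\to\infty$, where $J$ is an integer with $J+2\le n$, and let the errors be standard normal. There are $M_n$ one-regressor models with all leverages at most $8/n$ that have the following property. For every rule $\widehat w\in\mathcal W$, there is a sequence of means with $J\le\xi_n\le J+3$ along which*
$$\Pr\Big\{L_n(\widehat w)\ge1.05\inf_{w\in\mathcal W}L_n(w)\Big\}\to1.$$

The proof, in Appendix A.6, adapts the usual hypercube argument to least squares candidates. Tsybakov (2003) and Peng (2026) give related lower bounds for aggregation.

## 5. CONCLUSIONS

For arbitrary candidate sets and independent errors with a known common variance and $p\in(2,4]$ bounded moments, the worst-case threshold for asymptotic optimality is $\xi_n\asymp M_n^{2/(p-2)}$. HMA attains this threshold. For $p<4$, MMA need not attain it when some models are large. If a nearly optimal average has vanishing leverages, the threshold falls to $M_n$. RMA attains it under unknown bounded variances and uniformly integrable squared standardized errors.

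The lower bounds are worst-case statements and do not characterize optimality for a given candidate set. The proofs also rely on independence, and we leave dependent errors open.

## APPENDIXES

### A.1. NOTATIONS AND PRELIMINARY RESULTS

We write $M,\xi,L,R,P_m$ for $M_n,\xi_n,L_n,R_n,P_{(m)}$. Let $w^*$ minimize $R$ over $\mathcal W$, let $\delta_i$ be the $i$th unit vector, and let $\|\cdot\|_F$ be the Frobenius norm. Put
$$b_m=\mu-P_m\mu,\qquad b(w)=\sum_mw_mb_m,\qquad V(w)=\sum_ie_i^2q_i(w).$$
Then $d(w)=P(w)e-b(w)$, $q_i(w)=\|P(w)\delta_i\|^2$, and $R(w)=\|b(w)\|^2+\sum_i\sigma_i^2q_i(w)$.

For a vector $z$, let $z^{[j]}$ be $z$ with its first $j$ coordinates set to zero. Let $z_I$ be $z$ with the coordinates outside $I$ set to zero. The symbol $\mathbb E_I$ denotes the average over all subsets $I$ of $\{1,\dots,n\}$, with the data held fixed. Averaging over $I$ is a standard decoupling device; see Vershynin (2018, Sect. 6.1).

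**LEMMA A.1.** *Let $z_1,\dots,z_n$ be independent with mean zero and variances at most $v$. Let $C_1,\dots,C_M$ be nonrandom matrices with $n$ columns and operator norms at most one. Suppose that $\|C_s\delta_i\|^2\le g_i$ for all $s$ and $i$, where $\sum_ig_i\le M$. Then*
$$\mathbb E\max_{s\le M,\ 0\le j\le n}\|C_sz^{[j]}\|^2\le4vM.$$

**Proof.** Put $G_s=C_s^{\rm T}C_s$, so that $\|G_s\|_F^2\le\operatorname{tr}G_s\le M$. We have
$$\|C_sz^{[j]}\|^2\le\sum_ig_iz_i^2+U_{sj},\qquad U_{sj}=\sum_{i,l>j,\ i\ne l}(G_s)_{il}z_iz_l.$$
As $j$ decreases, $U_{sj}$ is a martingale, and $\mathbb EU_{s0}^2\le2v^2M$. Doob's inequality gives $\mathbb E\max_jU_{sj}^2\le8v^2M$. Summing over $s$ and taking a square root gives $\mathbb E\max_{s,j}|U_{sj}|\le\sqrt8\,vM$. The first sum has expectation at most $vM$, and $1+\sqrt8<4$. □

For $0\le j\le n$, define
$$S_j(w)=\sum_{i=1}^ne_iu_i(w)+2\sum_{i>j}h_i(w)e_iu_i(w).$$
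The next lemma bounds $S_j$ using only second moments.

**LEMMA A.2.** *If $\sigma_i^2\le\bar\sigma^2$ for all $i$, there is a random variable $Z\ge0$ with $\mathbb EZ\le100\bar\sigma^2M$ such that*
$$S_j^2(w)\le Z\{L(w)+V(w)\}\quad\text{for all }w\in\mathcal W\text{ and }0\le j\le n.$$

**Proof.** Let
$$d^I(w)=2P(w)e_{I^c}-b(w)=d(w)+P(w)(e_{I^c}-e_I).$$
Under $\mathbb E_I$, the coordinates of $e_{I^c}-e_I$ are those of $e$ multiplied by independent symmetric signs. Hence
$$\mathbb E_I\|d^I(w)\|^2=L(w)+V(w),\qquad \mathbb E_I\{1(i\in I)d_i^I(w)\}=u_i(w)/2.\tag{A.1}$$
With $H_s=\operatorname{diag}(h_{s,11},\dots,h_{s,nn})$, the second identity gives
$$S_j(w)=2\,\mathbb E_I\Big\langle e_I+2\sum_sw_sH_se_I^{[j]},\ d^I(w)\Big\rangle.$$

Let $\Pi_I$ be the projection on the span of the $M$ vectors $2P_me_{I^c}-b_m$. This span contains every $d^I(w)$. Put
$$Y_I=\|\Pi_Ie_I\|+2\max_{s,j}\|\Pi_IH_se_I^{[j]}\|,\qquad Z=4\,\mathbb E_IY_I^2.$$
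Then $|S_j(w)|\le2\,\mathbb E_I\{Y_I\|d^I(w)\|\}$. The Cauchy–Schwarz inequality and (A.1) give the asserted bound on $S_j^2(w)$.

To bound $\mathbb EZ$, fix $I$ and condition on $e_{I^c}$. The matrix $\Pi_I$ is then fixed, has rank at most $M$, and is independent of $e_I$. Thus $\mathbb E\|\Pi_Ie_I\|^2\le\bar\sigma^2M$. Lemma A.1 applies with $C_s=\Pi_IH_s$ and $g_i=(\Pi_I)_{ii}$. By Minkowski's inequality, $\mathbb EY_I^2\le25\bar\sigma^2M$. □

**LEMMA A.3.** *Let $v_i\ge0$ be constants and put $F(w)=\sum_iv_iq_i(w)$. Let $\zeta_i$ be independent with mean zero and $\mathbb E\zeta_i^2\le\kappa v_i$. There is a random variable $Z_1\ge0$ with $\mathbb EZ_1\le4\kappa M$ such that*
$$\Big\{\sum_i\zeta_iq_i(w)\Big\}^2\le Z_1F(w)\quad\text{for all }w\in\mathcal W.$$

**Proof.** Put $\Sigma=\operatorname{diag}(v_i)$. Let $B_1,\dots,B_{M'}$, $M'\le M$, be a Frobenius-orthonormal basis for the span of the matrices $P_m\Sigma^{1/2}$. Write $P(w)\Sigma^{1/2}=\sum_l\alpha_lB_l$, so that $\|\alpha\|^2=F(w)$.

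Let $z_i=\zeta_i/\sqrt{v_i}$, with $z_i=0$ if $v_i=0$. Define $(C_s)_{li}=(P_sB_l)_{ii}$. Then
$$\sum_i\zeta_iq_i(w)=\sum_sw_s\,\alpha^{\rm T}C_sz.$$
For any vector $\theta$, we have $\|C_s^{\rm T}\theta\|\le\|P_s\sum_l\theta_lB_l\|_F\le\|\theta\|$. Also, $\|C_s\delta_i\|^2\le g_i:=\sum_l\|B_l\delta_i\|^2$, and $\sum_ig_i=M'$. The result follows from Lemma A.1 with $Z_1=\max_s\|C_sz\|^2$. □

The following lemma will be applied only to truncated errors.

**LEMMA A.4.** *Let $z_i$ be independent with mean zero, variance $v_i$, and $\mathbb Ez_i^4\le\kappa v_i$. Let $\beta(w)=\sum_mw_m\beta_m$ for nonrandom vectors $\beta_m$. Put $\Lambda(w)=\|P(w)z-\beta(w)\|^2$ and $\Gamma(w)=\mathbb E\Lambda(w)$. Then*
$$\mathbb E\sup_{w\in\mathcal W}\big\{\Lambda^{1/2}(w)-\Gamma^{1/2}(w)\big\}^2\le175\kappa M.$$

**Proof.** We suppress $w$. Note that $v_i\le\kappa$ and $\Gamma=\|\beta\|^2+F$, where $F=\sum_iv_iq_i$. Put $V_z=\sum_iz_i^2q_i$. By Lemma A.3, $|V_z-F|\le(Z_1F)^{1/2}$ with $\mathbb EZ_1\le4\kappa M$.

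Let $\Pi_I$ now be the projection on the span of the vectors $P_mz_{I^c}-\beta_m$, and put $Z_2=\mathbb E_I\max_s\|\Pi_IP_sz_I\|^2$. Then
$$\big|\Lambda-\|\beta\|^2-V_z\big|=4\big|\mathbb E_I\langle Pz_I,Pz_{I^c}-\beta\rangle\big|\le4\big\{Z_2\,\mathbb E_I\|Pz_{I^c}-\beta\|^2\big\}^{1/2}.$$
Given $I$ and $z_{I^c}$, the variable $\|\Pi_IP_sz_I\|^2$ is a quadratic form in $z_I$. Its matrix has trace and squared Frobenius norm at most $M$, so its mean is at most $\kappa M$ and its variance is at most $2\kappa^2M$. Therefore
$$\mathbb EZ_2\le\kappa M+(M\cdot2\kappa^2M)^{1/2}\le3\kappa M.$$

Put $Z_3=Z_1+Z_2$. Since $V_z\le2F+Z_3/4$,
$$4\,\mathbb E_I\|Pz_{I^c}-\beta\|^2=\|Pz-2\beta\|^2+V_z\le2\Lambda+2\Gamma+Z_3/4.$$
Combining these bounds gives
$$|\Lambda-\Gamma|\le4Z_3^{1/2}(\Lambda^{1/2}+\Gamma^{1/2})+Z_3.$$
If $\Lambda^{1/2}+\Gamma^{1/2}>Z_3^{1/2}$, division yields $|\Lambda^{1/2}-\Gamma^{1/2}|\le5Z_3^{1/2}$. Otherwise this bound is immediate. Finally, $\mathbb EZ_3\le7\kappa M$. □

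### A.2. PROOF OF THEOREM 1

In this section and the next, put $\nu=p/2-1\in(0,1]$. Assumption 2 implies Assumption 3, which implies $\xi\to\infty$ and $M/\xi\to0$. For $c>0$, Assumption 1 gives
$$\mathbb E\{e_i^41(e_i^2\le c)\}\le\upsilon c^{1-\nu},\qquad \mathbb E\{e_i^21(e_i^2>c)\}\le\upsilon c^{-\nu}.\tag{A.2}$$
Write $e_i^2-\sigma^2=\zeta_i'(c)+\zeta_i''(c)$, where the two terms are the centered versions of $e_i^21(e_i^2\le c)$ and $e_i^21(e_i^2>c)$. Then
$$\mathbb E\zeta_i'(c)^2\le\upsilon c^{1-\nu},\qquad \mathbb E|\zeta_i''(c)|\le2\upsilon c^{-\nu}.\tag{A.3}$$

As observed by Zhang (2021), $\operatorname{tr}(P_mP_s)\ge0$ implies $\sigma^2\sum_mw_m^2k_m\le R(w)$. Hence, for any scalars or vectors $f_m$,
$$\Big\|\sum_mw_mf_m\Big\|^2\le\sigma^{-2}R(w)\sum_m\|f_m\|^2/k_m.\tag{A.4}$$
Taking $f_m=P_m\delta_i$, we obtain
$$h_i^2(w)\le q_i(w)\le\sigma^{-2}a_iR(w),\qquad\text{where }\sum_ia_i=M.\tag{A.5}$$

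**LEMMA A.5.** *In the setting of Section 3, Assumptions 1 and 3 imply*
$$\sup_w|L(w)/R(w)-1|=o_p(1),\qquad \sup_{w,j}|S_j(w)|/R(w)=o_p(1).$$

**Proof.** Let $z_i$ be the centered version of $e_i1(e_i^2\le\xi)$, and put $z_i'=e_i-z_i$. By (A.2), $\mathbb Ez_i'^2\le\upsilon\xi^{-\nu}$ and $\mathbb Ez_i^4\le16\upsilon\xi^{1-\nu}$. In particular, $\mathbb Ez_i^2\to\sigma^2$ uniformly in $i$.

For large $n$, Lemma A.4 applies with $\beta_m=b_m$ and $\kappa=32\upsilon\xi^{1-\nu}/\sigma^2$. Here $\kappa M=o(\xi)$, and $\Gamma(w)/R(w)\to1$ uniformly in $w$. Thus $\sup_w|\Lambda(w)/R(w)-1|=o_p(1)$. Moreover,
$$\mathbb E\sum_m\|P_mz'\|^2/k_m=\mathbb E\sum_ia_iz_i'^2\le\upsilon M\xi^{-\nu}\to0.$$
By (A.4), $\sup_w\|P(w)z'\|^2/R(w)=o_p(1)$. The first claim follows because $|L^{1/2}(w)-\Lambda^{1/2}(w)|\le\|P(w)z'\|$.

By (A.5), and by Lemma A.3 applied to $z_i^2-\mathbb Ez_i^2$,
$$V(w)\le2\sum_iz_i^2q_i(w)+2\sigma^{-2}R(w)\sum_ia_iz_i'^2=O_p(1)R(w)$$
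uniformly in $w$. Lemma A.2 now gives $\sup_{w,j}|S_j(w)|/R(w)=O_p\{(M/\xi)^{1/2}\}$. □

To prove Theorem 1, put $\tau_m=\sum_ih_{m,ii}(e_i^2-\sigma^2)$. By (3),
$$\mathcal C_n(w)-\|e\|^2=L(w)-2S_n(w)-2\sum_mw_m\tau_m.\tag{A.6}$$
Let $c_m=\{\xi(\xi+k_m)\}^{1/2}$. Assumption 2 states that $\gamma:=\xi^{-1}\sum_mc_m^{1-\nu}\to0$.

Split $\tau_m=\tau_m'+\tau_m''$ according to $\zeta_i'(c_m)$ and $\zeta_i''(c_m)$. We have $\sum_ih_{m,ii}^2\le\sum_ih_{m,ii}=k_m$ and $k_m^{1/2}\le c_m\xi^{-1/2}$. Therefore (A.3) gives
$$\mathbb E\tau_m'^2/k_m\le\upsilon c_m^{1-\nu},\qquad \mathbb E|\tau_m''|/k_m^{1/2}\le2\upsilon c_m^{1-\nu}\xi^{-1/2}.$$
It follows that
$$\mathbb E\Big(\sum_m\frac{\tau_m^2}{k_m}\Big)^{1/2}\le\Big(\sum_m\frac{\mathbb E\tau_m'^2}{k_m}\Big)^{1/2}+\sum_m\frac{\mathbb E|\tau_m''|}{k_m^{1/2}}\le\xi^{1/2}\{(\upsilon\gamma)^{1/2}+2\upsilon\gamma\}.$$
By (A.4), $\sup_w|\sum_mw_m\tau_m|/R(w)=o_p(1)$. Together with (A.6) and Lemma A.5, this shows that $\mathcal C_n(w)-\|e\|^2=L(w)\{1+o_p(1)\}$ uniformly on $\mathcal W$. This proves (2). □

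### A.3. PROOF OF THEOREM 2

Both penalties are nondecreasing and satisfy $\pi(Kx)\le K\pi(x)$ for $K\ge1$. Under the respective assumptions, they also satisfy
$$\pi(\xi)=o(\xi),\qquad \sum_{l\ge0}\frac{M(2^l\xi)^{1-\nu}}{\pi(2^l\xi)}\to0.\tag{A.7}$$
To see this, put $\rho=M\xi^{-\nu}$. For the first penalty, $\pi(\xi)/\xi$ and the sum are both $O(\rho^{1/2})$. For the second, they are $O(1/\log\xi)$ and $O(\rho\log\xi)$. We use no other property of $\pi$.

By (3) and (4), every feasible pair $(w,j)$ satisfies
$$\mathcal C_n(w,j)-\|e\|^2=L(w)-2S_j(w)-2\Delta_j(w)+Q_j(w)+\pi(j/M),\tag{A.8}$$
where
$$\Delta_j(w)=\sum_{i\le j}h_i(w)(e_i^2-\sigma^2),\qquad Q_j(w)=\sum_{i>j}\frac{2h_i(u_i-h_ie_i)^2}{1-2h_i}\ge0.$$

*Step 1: a uniform bound on $\Delta_j$.* For $c>0$, define
$$X(c)=\sum_m\frac1{\sigma^2k_m}\max_j\Big\{\sum_{i\le j}h_{m,ii}\zeta_i'(c)\Big\}^2+\sum_{i\le\min(n,Mc)}|\zeta_i''(c)|.$$
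Doob's inequality and (A.3) give $\mathbb EX(c)\le(4\sigma^{-2}+2)\upsilon Mc^{1-\nu}$. By (A.4) and $h_i(w)\le1$,
$$|\Delta_j(w)|\le\{X(c)R(w)\}^{1/2}+X(c)\quad\text{whenever }j\le Mc.$$
By (A.7), $U:=\sum_{l\ge0}X(2^l\xi)/\pi(2^l\xi)=o_p(1)$.

Given $j$, take the least $l\ge0$ with $j\le2^lM\xi$. Either $l=0$ or $2^l\xi<2j/M$, so $X(2^l\xi)\le U\{\pi(\xi)+2\pi(j/M)\}$. Since $\pi(\xi)=o(\xi)$ and $R(w)\ge\xi$,
$$\sup_{w,j}\frac{|\Delta_j(w)|}{R(w)+\pi(j/M)}=o_p(1).$$
Lemma A.5 and (A.8) then give, uniformly over feasible pairs,
$$\mathcal C_n(w,j)-\|e\|^2=\{1+o_p(1)\}\{R(w)+\pi(j/M)\}+Q_j(w).\tag{A.9}$$

*Step 2: a feasible pair with a small criterion.* Put $K_n=\{\xi/\pi(\xi)\}^{1/2}\to\infty$ and $j^*=\min(n,\lfloor K_nM\xi\rfloor)$. For large $n$, $\pi(j^*/M)\le K_n\pi(\xi)=o(\xi)$.

The ordering of the observations gives $a_i\le M/i$. Thus (A.5) shows that $h_i(w^*)\le(\sigma^2K_n)^{-1/2}$ for every $i>j^*$, and $(w^*,j^*)$ is feasible for large $n$. Since $\mathbb E(e_iu_i)=0$, we have $\mathbb E(u_i-h_ie_i)^2=\mathbb Ed_i^2$. Hence
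$$\mathbb EQ_{j^*}(w^*)\le4(\sigma^2K_n)^{-1/2}\xi=o(\xi).$$

*Step 3: conclusion.* Compare (A.9) at the minimizer of (5) with (A.9) at $(w^*,j^*)$. Because $Q_j$ and $\pi$ are nonnegative, $R(\widehat w_{\rm HMA})\le\{1+o_p(1)\}\xi$. The first part of Lemma A.5 now gives (2). □

### A.4. PROOF OF THEOREM 3

Write $x=x_n$ and $k=\bar k$, and put $N=Mk$ and $D=25(kx)^{1/2}$. By (6), $D^{p/2}/N\le625/c$. Since $D\to\infty$ and $p>2$, we have $1<D<N$ for large $n$.

Let $\alpha=\{(N-D)/(N-1)\}^{1/2}\in(0,1)$. Let each error take the values $\pm D^{1/2}$ with probability $1/(2N)$ each, and the values $\pm\alpha$ with probability $(1-1/N)/2$ each. This distribution has mean zero, variance one, and $p$th absolute moment at most $1+625/c$.

Let $\mathcal B_1=\{1\}$, and let $\mathcal B_2,\dots,\mathcal B_M$ be disjoint subsets of $\{2,\dots,n-1\}$ of size $k$. Model $m$ has the regressors $\delta_i$, $i\in\mathcal B_m$. Put $\mathcal B=\bigcup_{m\ge2}\mathcal B_m$, so that $N/2\le|\mathcal B|\le N-1$.

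Under the mean $\mu^0=x^{1/2}\delta_n$, every average has loss at least $x$, and model 1 has risk $x+1$. Hence $x\le\xi\le2x$. For $i\in\mathcal B$, define the disjoint events
$$G_i=\big\{y_i=D^{1/2},\ \ |y_l|=\alpha\text{ for all }l\in(\mathcal B\cup\{1\})\setminus\{i\}\big\}.$$
Writing $\Pr_0$ for probability under $\mu^0$,
$$\Pr\nolimits_0\Big(\bigcup_iG_i\Big)=\frac{|\mathcal B|}{2N}\Big(1-\frac1N\Big)^{|\mathcal B|}\ge\frac{\exp(-1)}4>\frac1{11}.\tag{A.10}$$
On each $G_i$, model 1 has loss $x+\alpha^2\le2x$ under $\mu^0$.

**Proof of (a).** Take $\mu=\mu^0$. Put $T_l=\sum_{i\in\mathcal B_l}y_i^2$ and $\tau_l=T_l-k_l$. Then
$$\mathcal C_n(w)=\|y\|^2+\sum_l(w_l^2T_l-2w_l\tau_l),\qquad L(w)=x+\sum_lw_l^2T_l.$$
Suppose that $G_i$ occurs, with $i\in\mathcal B_m$. Then $\tau_l\le0$ for $l\ne m$, and $D\le T_m\le26k$. Also,
$$\tau_m=(D-1)\Big(1-\frac{k-1}{N-1}\Big)\ge\frac{D-1}2\ge12(kx)^{1/2}.$$

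Write $\widehat w=\widehat w_{\rm MMA}$. If $\widehat w_m=1$, then $L(\widehat w)\ge x+D\ge26x$. Otherwise $\widehat w_l>0$ for some $l\ne m$. Moving weight from $l$ to $m$ cannot decrease the criterion, so
$$\widehat w_mT_m-\tau_m\ge\widehat w_lT_l-\tau_l\ge0.$$
It follows that $L(\widehat w)\ge x+\tau_m^2/T_m\ge6x$. In both cases $L(\widehat w)\ge2\inf_wL(w)$, and (A.10) proves (a).

**Proof of (b).** Now $k=x$ and $D=25x$. For $i\in\mathcal B_m$ with $m\ge2$, let $\mu^i=\mu^0+(D^{1/2}-\alpha)\delta_i$, and write $\Pr_i$ for the corresponding probability. Under $\mu^i$, model $m$ has risk $2x$, so $x\le\xi\le2x$. On $G_i$, its loss is $x+k\alpha^2\le2x$.

The event $y_i=D^{1/2}$ means $e_i=\alpha$ under $\mu^i$ and $e_i=D^{1/2}$ under $\mu^0$. The other observations have the same distribution under both means. Therefore
$$\Pr\nolimits_i(G)=(N-1)\Pr\nolimits_0(G)\quad\text{for every event }G\subset G_i.$$

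Let $A_i=\{\|\widetilde\mu-\mu^i\|^2\ge4x\}$ for $i\in\mathcal B\cup\{0\}$. Since $\|\mu^i-\mu^0\|\ge4x^{1/2}$ for $i\in\mathcal B$, at least one of $A_0$ and $A_i$ occurs. By (A.10),
$$\Pr\nolimits_0\Big(A_0\cap\bigcup_iG_i\Big)+\frac1{N-1}\sum_{i\in\mathcal B}\Pr\nolimits_i(A_i\cap G_i)\ge\frac1{11}.$$
As $|\mathcal B|\le N-1$, one of these probabilities is at least $1/22$. On the corresponding event and under the corresponding mean, the loss of $\widetilde\mu$ is at least $4x$, while $\inf_wL(w)\le2x$. □

### A.5. PROOF OF THEOREM 4

In place of the uniform approximation in Lemma A.5, we use a lower bound on the smallest loss.

**LEMMA A.6.** *Under Assumptions 4–6, $\inf_{w\in\mathcal W}L(w)\ge\{1-o_p(1)\}\xi$.*

**Proof.** Fix $\epsilon\in(0,1/4)$. Choose $K\ge2$ such that $\mathbb E\{e_i^21(|e_i|>K\sigma_i)\}\le\epsilon\sigma_i^2/2$ for all $i$ and $n$. Let $\mathcal G$ be the $\sigma$-field generated by the variables $e_i1(|e_i|>K\sigma_i)$. Put
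$$\bar e_i=\mathbb E(e_i\mid\mathcal G),\qquad z_i=e_i-\bar e_i,\qquad v_i=\mathbb E(z_i^2\mid\mathcal G).$$
The pairs $(\bar e_i,v_i)$ are independent, with $\mathbb E\bar e_i=0$ and $0\le v_i\le K^2\sigma_i^2$. Given $\mathcal G$, the $z_i$ are independent and centered, and $|z_i|\le2K\bar\sigma$.

Let $p_i=\Pr(|e_i|>K\sigma_i)\le1/4$. By the Cauchy–Schwarz inequality,
$$\mathbb E\bar e_i^2=\mathbb E\{e_i^21(|e_i|>K\sigma_i)\}+\frac{[\mathbb E\{e_i1(|e_i|>K\sigma_i)\}]^2}{1-p_i}\le\frac{\epsilon\sigma_i^2}{2(1-p_i)}\le\epsilon\sigma_i^2.$$
Hence $(1-\epsilon)\sigma_i^2\le\mathbb Ev_i\le\sigma_i^2$, and $\operatorname{var}(v_i)\le K^2\bar\sigma^2\sigma_i^2$.

All stochastic orders in the rest of this proof are uniform in $w$, for fixed $\epsilon$. Apply Lemma A.4 conditionally on $\mathcal G$, with $\beta_m=b_m-P_m\bar e$ and $\kappa=4K^2\bar\sigma^2$. This gives
$$L^{1/2}(w)\ge\Gamma^{1/2}(w)-O_p(M^{1/2}),\qquad \Gamma(w)=\|\beta(w)\|^2+\sum_iv_iq_i(w).\tag{A.11}$$
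Put $F(w)=\sum_i\sigma_i^2q_i(w)$. Lemma A.3, applied to $v_i-\mathbb Ev_i$ with the constants $\sigma_i^2$, gives
$$\sum_iv_iq_i(w)\ge(1-\epsilon)F(w)-O_p(M^{1/2})F^{1/2}(w)\ge(1-2\epsilon)F(w)-O_p(M).\tag{A.12}$$

With $\Omega=\operatorname{diag}(\sigma_i^2)$, regard
$$\psi(w)=\big(b(w),P(w)\Omega^{1/2}\big),\qquad \widetilde\psi(w)=\big(\beta(w),P(w)\Omega^{1/2}\big)$$
as Euclidean vectors. Since $R(w)=\|\psi(w)\|^2$, the vector $\psi(w^*)$ has the smallest norm in the convex set $\psi(\mathcal W)$. Thus $\langle\psi(w),\psi(w^*)\rangle\ge\xi$ for all $w$, and
$$\|\beta(w)\|^2+F(w)=\|\widetilde\psi(w)\|^2\ge2\langle\widetilde\psi(w),\psi(w^*)\rangle-\xi\ge\xi-2\max_m|b(w^*)^{\rm T}P_m\bar e|.\tag{A.13}$$
The last maximum has second moment at most $M\bar\sigma^2\xi=o(\xi^2)$. By (A.11)–(A.13), $\inf_wL(w)\ge(1-2\epsilon)\xi-o_p(\xi)$. Since $\epsilon$ is arbitrary, the lemma follows. □

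We next bound the criterion from both sides. Fix $w\in\mathcal W_0$ and $t\ge1$, and put $D_i=1-2h_i-q_i/t\ge1-3\bar h(w)$. By (3),
$$\frac{r_i^2}{D_i}=e_i^2+\frac{d_i^2+q_ie_i^2/t-2e_iu_i}{D_i}.$$
Since $\mathbb E(e_iu_i)=0$ and $\sum_i\sigma_i^2q_i\le R(w)$,
$$\mathbb E\{\mathcal T_n(w,t)-\|e\|^2\}\le\frac{(1+1/t)R(w)}{1-3\bar h(w)}.\tag{A.14}$$

For the lower bound, note that $1/D_i\ge1/(1-2h_i)+q_i/t$ and $r_i^2\ge e_i^2/2-d_i^2$. Together with (4) and $q_i\le1$, these inequalities give
$$\mathcal T_n(w,t)-\|e\|^2\ge L(w)-2S_0(w)+\frac{V(w)}{2t}-\frac{L(w)}t.$$
By Lemma A.2, $2|S_0(w)|\le\{L(w)+V(w)\}/(2t)+2tZ$. The terms in $V(w)$ cancel, leaving
$$\mathcal T_n(w,t)-\|e\|^2\ge\Big(1-\frac3{2t}\Big)L(w)-2tZ\tag{A.15}$$
simultaneously for all $w\in\mathcal W_0$ and $t\ge1$.

**Proof of (a).** Apply (A.15) at $\widehat w_t$ and use $\mathcal T_n(\widehat w_t,t)\le\mathcal T_n(w,t)$. Take expectations and apply (A.14) and $\mathbb EZ\le100\bar\sigma^2M$. For $t\ge3$, we have $1-3/(2t)\ge1/2$ and $(1+1/t)/\{1-3/(2t)\}\le1+5/t$. This gives (9).

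**Proof of (b).** Put $t_n=(\xi/M)^{1/3}$, so that $t_n\to\infty$ and $Mt_n^2=o(\xi)$. For large $n$, we have $t_n\ge3$ and $w_n^\circ\in\mathcal W_0$. Define
$$Y_n=\mathcal T_n(w_n^\circ,t_n)-\|e\|^2+2t_nZ.$$
By (A.15) and Lemma A.6, $Y_n\ge0$ and $Y_n\ge\{1-o_p(1)\}\xi$. Bounded convergence then gives $\mathbb E(1-Y_n/\xi)_+\to0$. By (A.14) and Assumption 7, $\mathbb EY_n\le\{1+o(1)\}\xi$. It follows that $\mathbb E|Y_n/\xi-1|\to0$.

Write $\widehat w=\widehat w_{\rm RMA}$. Since $\mathcal T_n(w,t)$ is nonincreasing in $t$, we may apply (A.15) at $t=\max(\widehat t,t_n)$ to obtain
$$\begin{aligned}\mathcal T_n(\widehat w,\widehat t\,)+M\widehat t^{\,2}-\|e\|^2&\ge\Big(1-\frac3{2t_n}\Big)L(\widehat w)-2(t_n+\widehat t\,)Z+M\widehat t^{\,2}\\&\ge\Big(1-\frac3{2t_n}\Big)L(\widehat w)-2t_nZ-\frac{Z^2}M.\end{aligned}$$
By (8), the left side is at most $\mathcal T_n(w_n^\circ,t_n)+Mt_n^2-\|e\|^2$. Since $Z=O_p(M)$,
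$$\Big(1-\frac3{2t_n}\Big)L(\widehat w)\le Y_n+Mt_n^2+\frac{Z^2}M=\{1+o_p(1)\}\xi.$$
Together with Lemma A.6, this proves both assertions of (b). □

### A.6. PROOF OF THEOREM 5

Let $\phi_0,\dots,\phi_{J+1}$ be orthonormal vectors whose entries are bounded in absolute value by $(2/n)^{1/2}$, such as discrete cosine vectors. The $2J$ models have the single regressors $\phi_0\pm\phi_l/J$, $l=1,\dots,J$. Their leverages are at most $8/n$. For $\theta\in\{-1,1\}^J$, put
$$\mu_\theta=J^2\phi_0+\sum_{l=1}^J\theta_l\phi_l+J^{1/2}\phi_{J+1}.$$
Every average is orthogonal to $\phi_{J+1}$, so
$$L(w)\ge J+\#\{l\in\{1,\dots,J\}:\theta_l\,\phi_l^{\rm T}\widehat\mu(w)\le0\}.\tag{A.16}$$

Let $w_\theta$ put weight $1/J$ on each of the regressors $\phi_0+\theta_l\phi_l/J$. Then
$$P(w_\theta)\mu_\theta=\lambda\Big(\phi_0+J^{-2}\sum_l\theta_l\phi_l\Big),\qquad \lambda=\frac{J^2+J^{-1}}{1+J^{-2}}\in[J^2-1,J^2].$$
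The squared bias is at most $J+2$, and the variance term is at most one. Thus $J\le\xi\le R(w_\theta)\le J+3$. Since $L(w_\theta)\ge J$, Markov's inequality gives $\inf_wL(w)=J+O_p(1)$ uniformly in $\theta$.

Now draw $\theta$ uniformly from $\{-1,1\}^J$. Given $y$, its coordinates are independent. The events counted in (A.16) at $w=\widehat w$ are therefore conditionally independent, and the $l$th has conditional probability at least $\{1+\exp(2|\phi_l^{\rm T}y|)\}^{-1}$. These lower bounds are i.i.d. Their mean is the Bayes error for deciding between $N(1,1)$ and $N(-1,1)$, which is $\Pr\{N(0,1)>1\}>0.15$.

By the law of large numbers and the conditional Chebyshev inequality, the count exceeds $J/10$ with probability tending to one. Hence the probability in the theorem, averaged over $\theta$, tends to one. For each $n$, choose a $\theta$ at which this probability is at least its average. □
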